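\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\OIDS}{\texttt{OIDS}}
\newcommand{\VOIDS}{\texttt{VOIDS}}
\newcommand{\ROIDS}{\texttt{ROIDS}}
\newcommand{\SIG}{\overline{\mathrm{IG}}}
\newcommand{\SIR}{\overline{\mathrm{IR}}}
\newcommand{\ADEC}{\overline{\mathrm{DEC}}}
\newcommand{\DDH}{\mathcal{D}_H^2}
\newcommand{\bl}{\overline{\ell}}
\newcommand{\bp}{\overline{p}}
\newcommand{\br}{\overline{r}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\av}[1]{\left\langle#1\right\rangle_t}
\newcommand{\pa}[1]{\left(#1\right)}

\title{A Short Analysis of Optimistic Information-Directed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

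\begin{abstract}
We give a short proof of the two main results of \citet*{NPS24} on optimistic information-directed sampling in
contextual bandits: the regret bound for arbitrary algorithms in terms of the surrogate information ratio, and the
first-order regret bound. The algorithm and the assumptions are unchanged, and the constants improve. The main
observation is that, once the posterior update at the true parameter is raised to the fourth power, the true
likelihood cancels in expectation and the surrogate quantities appear directly. There is then no need to decompose
the regret or to measure how far the posterior is from the true model. Both theorems come from the resulting
inequality. For the first-order bound, we combine it with a direct estimate of the information ratio of Thompson
sampling with a rejection step.
\end{abstract}

\noindent\textbf{Keywords:} Contextual bandits, information-directed sampling, optimistic posterior, first-order
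regret bounds.

\section{Introduction}
We revisit the analysis of optimistic information-directed sampling (\OIDS), a method proposed by \citet*{NPS24}.
It chooses policies by the information ratio of \citet{RVR18}, or by an averaged form of the decision-estimation
coefficient of \citet{FKQR21}, and evaluates these criteria under the optimistic posterior of \citet{Zhang22}.
\citet{NPS24} show that the resulting surrogate criteria control the regret of any algorithm on every fixed instance
(their Theorem~1). They also show that, with $K$ actions and $N$ candidate models, \OIDS{} has regret of order
$\sqrt{KL^*\log N}+K\log N$, where $L^*$ bounds the total loss of the best policy (their Theorem~2).

Our contribution is a simpler proof of both theorems. The difficulty they address is that the losses come from the
true model, whereas the criteria are computed under a mixture of models. The original proof bridges this gap term by
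term, and charges each error to the distance between the posterior and the truth. We bridge it in one step, by a
change of measure. The posterior update uses the likelihood to the power $1/4$, so the fourth power of
$Q_t(\theta_0)/Q_{t+1}(\theta_0)$ has exactly the true density in its denominator. Taking an expectation removes
this density, and leaves an integral that involves only the posterior.

This gives one inequality with one free parameter (Lemma~\ref{lem:main}). The general bound is a special case of it.
The first-order bound follows from a second value of the parameter and a bound on the information ratio
(Lemma~\ref{lem:ratio}). Both lemmas are proved in full, using only the Cauchy--Schwarz and Jensen inequalities and
elementary scalar estimates.

\paragraph{Notation.} All densities are taken with respect to a reference measure $\tau$ on $[0,1]$. We write
$\DDH(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2\dd\tau=1-\int\sqrt{pp'}\dd\tau$ for the squared Hellinger distance.
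We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

\section{Preliminaries}
The setting is that of \citet{NPS24}. There are $K$ actions and a known set $\Theta$ of $N<\infty$ parameters. For
each context $x$ and action $a$, a parameter $\theta$ specifies a loss distribution on $[0,1]$ with density
$p(\cdot|\theta,x,a)$ and mean $\ell(\theta,x,a)$. An unknown $\theta_0\in\Theta$ is fixed. In each round
$t=1,\dots,T$:
\begin{itemize}
\item a context $X_t$ is revealed, which may be random and may depend on the past;
\item the learner selects a distribution $\pi_t$ over actions, called a policy, and draws $A_t\sim\pi_t$;
\item the learner observes a loss $L_t$, whose density given all of the above is $p(\cdot|\theta_0,X_t,A_t)$.
\end{itemize}
A subscript $t$ stands for the context $X_t$, as in $p_t(y|\theta,a)$ and $\ell_t(\theta,a)$, and
$\mathbb{E}_t$ is the expectation given the past and $X_t$. With $\ell_t^*(\theta)=\min_a\ell_t(\theta,a)$, the
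expected regret is
\[
R_T=\EE{\sum_{t=1}^T\bigl(\ell_t(\theta_0,A_t)-\ell_t^*(\theta_0)\bigr)}
=\EE{\sum_{t=1}^T\bigl(L_t-\ell_t^*(\theta_0)\bigr)}.
\]

\section{Two ingredients of earlier analyses}
An analysis of \OIDS{} needs a guarantee for the posterior and a bound on the information ratio. We recall how each
has been obtained before, and which ideas we borrow.

\subsection{The optimistic posterior}
Building on \citet{Zhang22}, \citet{NPS24} split the regret into the surrogate regret, an underestimation error and
an optimality gap. They introduce a ``true'' information gain, which is the posterior average of the squared
Hellinger distance to the true model. One lemma compares it with the surrogate information gain, and another with the
underestimation error. A third, itself assembled from three further lemmas, bounds its sum together with the
optimality gaps. The first-order bound requires new versions of the second and third of these. Our proof uses neither
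this decomposition nor the true information gain, so the comparison lemmas are not needed.

The closest later work that we know of is by \citet{SFN25}, who simplify the posterior analysis for sparse linear
bandits by putting the gap of the played action into the update. Their bound concerns a different posterior and has a
factor $2$ in front of the surrogate regret, so it does not yield the theorems considered here. \citet{LZG26} prove
high-probability bounds for feel-good Thompson sampling, again through the estimation error relative to the true model.

From \citet{Zhang22} and \citet{NPS24} we keep the telescoping exponential-weights potential, and the use of
H\"older's inequality (here Cauchy--Schwarz) to separate the likelihood from the optimistic term. The integral that
remains after our cancellation is of a classical kind: integrated powers of a mixture of tempered likelihoods appear
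in the random coding bound of \citet{Gal65} and in the information radius of \citet{Sib69}.

\subsection{The information ratio}
\citet{NPS24} bound the ratio of \OIDS{} by comparison with two ``forerunner'' policies. Thompson sampling gives
their worst-case bound. Inverse-gap weighting \citep{AL99} gives their first-order bound, through a lemma imported
from \citet{FK21}. We use one forerunner for both purposes. Like the policy of \citet{FK21}, it moves probability from
actions with large predicted loss to the greedy action. Its analysis uses the Cauchy--Schwarz decoupling argument of
\citet{RVR16}, which was adapted to contextual bandits by \citet{Zhang22} and \citet{NOPS22}. The idea of deriving
first-order bounds from an information ratio that scales with the loss is due to \citet{BS20}.

\section{Optimistic information-directed sampling}
All definitions in this section are from \citet{NPS24}. Given a prior $Q_1$ and a parameter $\lambda>0$, the
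\emph{optimistic posterior} is
\begin{equation}\label{eq:update}
Q_{t+1}(\theta)\propto Q_t(\theta)\,p_t(L_t|\theta,A_t)^{1/4}\,e^{-\lambda\ell_t^*(\theta)}.
\end{equation}
The exponent $1/4$ is the value of $\eta$ fixed in their proofs of both theorems. We write
$\av{f(\theta)}=\sum_\theta Q_t(\theta)f(\theta)$, where the sum runs over the support of $Q_t$. The surrogate
density, loss and optimal loss are
\[
\bp_t(y|a)=\av{p_t(y|\theta,a)},\qquad \bl_t(a)=\av{\ell_t(\theta,a)},\qquad \bl_t^*=\av{\ell_t^*(\theta)}.
\]
For a policy $\pi$, let $\bl_t(\pi)=\sum_a\pi(a)\bl_t(a)$. Its surrogate regret and surrogate information gain are
\[
\br_t(\pi)=\bl_t(\pi)-\bl_t^*\ge0,\qquad
\SIG_t(\pi)=\sum_a\pi(a)\av{\DDH\bigl(p_t(\cdot|\theta,a),\bp_t(\cdot|a)\bigr)}.
\]
The \emph{surrogate information ratio} and the \emph{averaged decision-estimation coefficient} at level $\mu>0$ are
\[
\SIR_t(\pi)=\frac{\br_t(\pi)^2}{\SIG_t(\pi)},\qquad \ADEC_{\mu,t}(\pi)=\br_t(\pi)-\mu\,\SIG_t(\pi).
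\]
The latter is nonincreasing in $\mu$, and the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\ADEC_{\mu,t}(\pi)\le\frac{\SIR_t(\pi)}{4\mu}.
\end{equation}
The vanilla version of the algorithm (\VOIDS) plays a minimizer of $\SIR_t$. The regularized version (\ROIDS) plays a
minimizer of $\ADEC_{\mu,t}$. As in the original results, \ROIDS{} is always run with $\mu=1/(10\lambda)$.

\section{Main results}
The theorems and the corollary below carry the same numbers as their counterparts in \citet{NPS24}. Wherever
$\lambda$ is tuned as a function of $N$, we take $N\ge2$ so that $\lambda>0$.

\subsection{Worst-case bounds}
The first result holds however the policies are chosen.

\begin{thm}\label{thm:general}
For any prior $Q_1$, any $\lambda>0$ and any $0<\mu\le1/(4\lambda)$, every algorithm satisfies
\begin{align*}
R_T&\le\frac1\lambda\log\frac1{Q_1(\theta_0)}+\sum_{t=1}^T\EE{\ADEC_{\mu,t}(\pi_t)}+3\lambda T\\
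&\le\frac1\lambda\log\frac1{Q_1(\theta_0)}+\frac1{4\mu}\sum_{t=1}^T\EE{\SIR_t(\pi_t)}+3\lambda T.
\end{align*}
\end{thm}

The original statement follows by taking $\mu=1/(10\lambda)$: it has $21/4$ in place of $3$, and $10\lambda$ in place
of $1/(4\mu)=5\lambda/2$. The proof is in Section~\ref{sec:general}. To apply the theorem to \OIDS, we use the next
lemma, proved in Section~\ref{sec:ratio}. It replaces the two bounds $8K$ and $40K\min_a\bl_t(a)$ of the original
analysis.

\begin{lemma}\label{lem:ratio}
In every round, $\min_\pi\SIR_t(\pi)\le8K\min_a\bl_t(a)$. Consequently, \VOIDS{} and \ROIDS{} satisfy
\[
\ADEC_{1/(10\lambda),t}(\pi_t)\le20K\lambda\min_a\bl_t(a).
\]
\end{lemma}

Since $\bl_t(a)\le1$, substituting this into Theorem~\ref{thm:general} gives the following.

\begin{cor}
With the uniform prior, \VOIDS{} and \ROIDS{} satisfy $R_T\le\frac{\log N}{\lambda}+(20K+3)\lambda T$. In particular,
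$\lambda=\sqrt{\frac{\log N}{(80K+21/4)T}}$ gives $R_T\le\sqrt{(320K+21)T\log N}$.
\end{cor}

\subsection{First-order bounds}
The second result scales with the loss of the best policy.

\begin{thm}\label{thm:first}
Let the prior be uniform, let $\EE{\sum_{t=1}^T\ell_t^*(\theta_0)}\le L^*$, and put $\kappa=20K+3$. For any
$0<\lambda<1/\kappa$, \VOIDS{} and \ROIDS{} satisfy
\begin{equation}\label{eq:first}
(1-\kappa\lambda)R_T\le\frac{\log N}{\lambda}+\kappa\lambda L^*.
\end{equation}
In particular, $\lambda=\sqrt{\frac{5\log N}{(500K+108)L^*}}\wedge\frac1{250K+54}$ gives
\[
R_T\le\sqrt{(2500K+540)L^*\log N}+(1250K+270)\log N.
\]
\end{thm}

The last claim is the original statement, with its original tuning. The proof is in Section~\ref{sec:first}.

\section{Analysis}
Both theorems rest on the following inequality. Its left side involves the true losses, and the sum on its right side
involves only surrogate quantities. The parameter $\gamma$ is used only in the analysis.

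\begin{lemma}\label{lem:main}
For any prior, any $\lambda>0$ and any $\gamma\ge0$, every algorithm satisfies
\begin{multline}\label{eq:main}
\EE{\sum_{t=1}^T\Bigl((\gamma-2\gamma^2)L_t-\lambda\ell_t^*(\theta_0)\Bigr)}\\
\le\log\frac1{Q_1(\theta_0)}
+\EE{\sum_{t=1}^T\Bigl(\gamma\bl_t(\pi_t)-(\lambda-\lambda^2)\bl_t^*-\tfrac14\SIG_t(\pi_t)\Bigr)}.
\end{multline}
\end{lemma}

\begin{proof}
We may assume $Q_1(\theta_0)>0$. Almost surely $p_t(L_t|\theta_0,A_t)>0$ for all $t$, and hence $Q_t(\theta_0)>0$.
Define
\[
h_t(y|a)=\av{\sqrt{p_t(y|\theta,a)}},\qquad
W_t=(1+4\gamma L_t)\,\frac{h_t(L_t|A_t)^2}{p_t(L_t|\theta_0,A_t)}.
\]
The denominator of $W_t$ is the conditional density of $L_t$, so it cancels in expectation. Moreover,
$h_t\le\sqrt{\bp_t}$ by Jensen's inequality. Therefore
\begin{equation}\label{eq:cancel}
\begin{split}
\mathbb{E}_t[W_t]&\le\sum_a\pi_t(a)\int(1+4\gamma y)\,h_t(y|a)^2\dd\tau(y)\\
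&\le\sum_a\pi_t(a)\int\Bigl(h_t(y|a)\sqrt{\bp_t(y|a)}+4\gamma y\,\bp_t(y|a)\Bigr)\dd\tau(y)\\
&=1-\SIG_t(\pi_t)+4\gamma\bl_t(\pi_t).
\end{split}
\end{equation}
The first line is an inequality only because the true density may vanish on part of $[0,1]$. The last line uses
$\int\sqrt{pp'}\dd\tau=1-\DDH(p,p')$.

Next, evaluate the update~\eqref{eq:update} at $\theta_0$, raise it to the fourth power, and apply Cauchy--Schwarz to
the normalizing constant:
\[
e^{-4\lambda\ell_t^*(\theta_0)}\pa{\frac{Q_t(\theta_0)}{Q_{t+1}(\theta_0)}}^4
=\frac{\av{p_t(L_t|\theta,A_t)^{1/4}e^{-\lambda\ell_t^*(\theta)}}^4}{p_t(L_t|\theta_0,A_t)}
\le\frac{W_t}{1+4\gamma L_t}\av{e^{-2\lambda\ell_t^*(\theta)}}^2.
\]
For all $x\ge0$ we have $\log(1+x)\ge x-x^2/2$ and $e^{-x}\le1-x+x^2/2$. As the losses lie in $[0,1]$, this gives
\[
\log(1+4\gamma L_t)\ge4(\gamma-2\gamma^2)L_t,\qquad
\av{e^{-2\lambda\ell_t^*(\theta)}}\le1-2(\lambda-\lambda^2)\bl_t^*\le e^{-2(\lambda-\lambda^2)\bl_t^*}.
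\]
Taking logarithms in the bound on the update and dividing by $4$, we thus obtain
\begin{equation}\label{eq:path}
(\gamma-2\gamma^2)L_t-\lambda\ell_t^*(\theta_0)
\le\log\frac{Q_{t+1}(\theta_0)}{Q_t(\theta_0)}+\frac14\log W_t-(\lambda-\lambda^2)\bl_t^*.
\end{equation}
Sum over $t$. The first term on the right telescopes to at most $\log(1/Q_1(\theta_0))$. Now use
$\log W_t\le W_t-1$, take expectations, and apply~\eqref{eq:cancel}.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:general}}\label{sec:general}
Take $\gamma=\lambda$ in Lemma~\ref{lem:main} and divide by $\lambda$:
\[
R_T\le\frac1\lambda\log\frac1{Q_1(\theta_0)}
+\EE{\sum_{t=1}^T\Bigl(\ADEC_{1/(4\lambda),t}(\pi_t)+\lambda\bigl(2L_t+\bl_t^*\bigr)\Bigr)}.
\]
The first inequality of the theorem follows because $2L_t+\bl_t^*\le3$ and $\mu\le1/(4\lambda)$. The second
is~\eqref{eq:amgm}.\qed

\subsection{The proof of Lemma~\ref{lem:ratio}}\label{sec:ratio}
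Let $b$ minimize $\bl_t$, and put $m=\bl_t(b)$. If $m=0$, playing $b$ has zero surrogate regret and hence zero ratio.
So assume $m>0$. For each $\theta$, fix an optimal action $a_\theta$ and put
\[
u_\theta=\bl_t(a_\theta)\ge m,\qquad v_\theta=\ell_t(\theta,a_\theta)=\ell_t^*(\theta).
\]
Our forerunner $\pi$ draws $\theta\sim Q_t$, plays $a_\theta$ with probability $m/u_\theta$, and otherwise plays $b$.
If $\rho$ denotes the law of $a_\theta$ under $Q_t$, then $\pi(a_\theta)\ge\rho(a_\theta)\,m/u_\theta$.

Given $\theta$, the expected surrogate loss of the played action is $m+(1-m/u_\theta)m$. By AM--GM,
\[
0\le\br_t(\pi)=\av{2m-\frac{m^2}{u_\theta}-v_\theta}
\le\av{2m-2m\sqrt{\frac{v_\theta}{u_\theta}}}
=2m\av{\frac{\sqrt{u_\theta}-\sqrt{v_\theta}}{\sqrt{u_\theta}}}.
\]
Since $\av{1/\rho(a_\theta)}=|\{a:\rho(a)>0\}|\le K$, Cauchy--Schwarz gives
\[
\br_t(\pi)^2\le4Km\av{\rho(a_\theta)\frac{m}{u_\theta}\bigl(\sqrt{u_\theta}-\sqrt{v_\theta}\bigr)^2}
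\le4Km\av{\pi(a_\theta)\bigl(\sqrt{u_\theta}-\sqrt{v_\theta}\bigr)^2}.
\]
The numbers $\sqrt{u_\theta}$ and $\sqrt{v_\theta}$ are the norms of $\sqrt{\bp_t(\cdot|a_\theta)}$ and
$\sqrt{p_t(\cdot|\theta,a_\theta)}$ in $L^2(y\dd\tau(y))$. By the triangle inequality and $y\le1$,
\[
\bigl(\sqrt{u_\theta}-\sqrt{v_\theta}\bigr)^2\le2\,\DDH\bigl(p_t(\cdot|\theta,a_\theta),\bp_t(\cdot|a_\theta)\bigr).
\]
Adding the nonnegative terms for the actions $a\ne a_\theta$ yields $\br_t(\pi)^2\le8Km\,\SIG_t(\pi)$, which is the
first claim.

For \VOIDS, the second claim follows from~\eqref{eq:amgm} with $\mu=1/(10\lambda)$. It then holds for \ROIDS{} too,
since \ROIDS{} minimizes $\ADEC_{1/(10\lambda),t}$.\qed

\subsection{The proof of Theorem~\ref{thm:first}}\label{sec:first}
Take $\gamma=\lambda-(20K+1)\lambda^2\in[0,\lambda]$ in Lemma~\ref{lem:main}. The $t$-th summand on the right
of~\eqref{eq:main} is then
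\[
\lambda\Bigl(\ADEC_{1/(4\lambda),t}(\pi_t)-20K\lambda\,\bl_t(\pi_t)\Bigr)-\lambda^2\,\br_t(\pi_t).
\]
This is nonpositive by Lemma~\ref{lem:ratio}, because $\ADEC_{1/(4\lambda),t}\le\ADEC_{1/(10\lambda),t}$. On the left
of~\eqref{eq:main}, we have $\gamma-2\gamma^2\ge\gamma-2\lambda^2=\lambda(1-\kappa\lambda)$. Hence
\[
(1-\kappa\lambda)\,\EE{\sum_{t=1}^TL_t}-\EE{\sum_{t=1}^T\ell_t^*(\theta_0)}\le\frac{\log N}\lambda,
\]
which gives~\eqref{eq:first}.

For the stated tuning, put $C=250K+54\ge2\kappa$, so that $\lambda=\sqrt{5\log N/(2CL^*)}\wedge C^{-1}$. Then
$\kappa\lambda\le1/2$ and $1/\lambda\le\sqrt{2CL^*/(5\log N)}+C$. By~\eqref{eq:first},
\[
R_T\le\frac{2\log N}\lambda+C\lambda L^*
\le\frac{9}{\sqrt{10}}\sqrt{CL^*\log N}+2C\log N
\le\sqrt{10CL^*\log N}+5C\log N,
\]
as claimed.\qed

\section{Discussion}
We have shown that the guarantees of \OIDS{} can be proved without any estimate of how well the posterior
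approximates the true model. We close with two remarks on the scope of the argument.

\paragraph{High-probability bounds.} Inequality~\eqref{eq:path} holds almost surely. With
$c_t=4\gamma\bl_t(\pi_t)-\SIG_t(\pi_t)$, inequality~\eqref{eq:cancel} gives $\mathbb{E}_t[W_te^{-c_t}]\le1$, so
$\prod_tW_te^{-c_t}$ has mean at most one. By Markov's inequality, \eqref{eq:main} holds without the expectations,
with probability at least $1-\delta$, if $\frac14\log\frac1\delta$ is added to its right side. \citet{LZG26} use
Markov's inequality in the same way for feel-good Thompson sampling.

\paragraph{Other settings.} \citet{NPS24} also extend their worst-case bound to infinite parameter spaces and to
subgaussian losses. We have not reproved these two extensions. The second uses a possibly misspecified Gaussian
likelihood, whereas the cancellation in~\eqref{eq:cancel} needs the likelihood at $\theta_0$ to be the actual density
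of the loss, as it is in their Theorems~1 and~2.

\end{document}
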